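# Optimal and near-optimal ratios for generalized min-max $k$-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of partitioning $n$ elements into $k$ clusters so that the most expensive cluster is as cheap as possible. Costs are supplied by an oracle. They are monotone, vanish on singletons, and are subadditive on intersecting sets. Levin gave an upper bound of $2k-1$ (for $k\ge3$) and a lower bound of $k$ on the approximation ratio. We prove that for every fixed $k\ge 2$ the best ratio attainable in polynomial time is exactly $k+1$. When $k$ is part of the input, we give a deterministic polynomial-time $(3/2+\varepsilon)k$-approximation algorithm. We also give a randomized algorithm with ratio $\max\{k+1,(1+\varepsilon)k\}$ that makes polynomially many oracle calls and runs in time $n^{O(\log\log n)}$. Finally, polynomially many calls cannot give a ratio of $k+o(k/\log k)$. The lower bounds are unconditional and apply to randomized algorithms.

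**Keywords:** clustering, value oracles, approximation algorithms, containers, semidefinite programming.

## 1 Introduction

Let $E$ be a set of $n$ elements, and let $c$ assign a nonnegative cost to each subset of $E$. We require three properties:

1. Every set with at most one element has cost zero.
2. If $S'\subseteq S$, then $c(S')\le c(S)$.
3. If $S\cap S'\ne\emptyset$, then $c(S\cup S')\le c(S)+c(S')$.

The $k$ MIN-MAX problem, introduced by Levin [14], asks for a partition of $E$ into clusters $S_1,\dots,S_k$ that minimizes $\max_i c(S_i)$. We denote the optimal value by $OPT$ and assume that $2\le k<n$. An oracle evaluates $c$ in constant time. By Property 2, a cover of $E$ by at most $k$ sets can be turned into a partition at no extra cost, so our algorithms return covers.

The best known special case takes $c(S)$ to be the diameter of $S$ in a metric space. There a ratio of 2 is achievable, and it is best possible unless $P=NP$ [4, 6]. Functions with Properties 1–3 that are positive on all pairs are the *diversities* of Bryant and Tupper [2]. The min-max objective was also studied for submodular costs by Svitkina and Fleischer [18], and for subadditive costs by Nagano and Kishimoto [16]. Their guarantees depend on $n$, or on cluster sizes and curvature.

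To our knowledge, the best previous bounds for the general problem are those of [14]: a ratio of $2k-1$ for $k\ge3$, and a lower bound of $k$. We obtain the following, for every constant $\varepsilon>0$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Fixed $k$, polynomial time | $k+1$ | $k+1$ |
| Unbounded $k$, polynomial time | $(3/2+\varepsilon)k$ | $k+\Omega(k/\log k)$ |
| Unbounded $k$, polynomially many calls, time $n^{O(\log\log n)}$ | $\max\{k+1,(1+\varepsilon)k\}$ | $k+\Omega(k/\log k)$ |

Theorem 2 of [14] also claims a ratio of 2 for $k=2$, which our lower bound refutes. Its proof bounds the cost of a union of several optimal clusters by one copy of $OPT$ plus the cost of the pairs that connect them. Property 3, however, charges for each of these clusters, and the corrected calculation gives 3. The ratio $2k-1$ is nevertheless attainable in polynomial time for all $k$ (see Section 3.1), so it is the right benchmark.

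Our main tool is a polynomial-size list of sets of moderate cost such that every optimal cluster lies inside one of them. Each set in the list is determined by a few of its elements. This idea comes from the container method [8, 1, 17], which Zamir [19] applied to algorithm design. Our containers are built by a recursion on oracle answers, and it is their cost, rather than their size, that is bounded. For unbounded $k$ we also use the Lasserre hierarchy [10], through a simple case of the decomposition theorem of Karlin, Mathieu and Nguyen [7].

**Paper outline.** Section 2 constructs the containers and derives the ratio $k+1$. Section 3 presents the two algorithms for unbounded $k$. Section 4 proves the lower bounds, and Section 5 states what remains open.

## 2 Fixed values of $k$

We first reduce the problem to one with a known target value, and then give an algorithm with an integer parameter $p\ge1$. Its ratio is
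$$\rho_p=k+\left\lceil\frac{k-1}{p}\right\rceil .$$

A *$\rho$-test* is a procedure that receives $T>0$ and accesses $c$ and $T$ only through questions of the form "is $c(S)\le\alpha T$?", where $\alpha>0$. It either fails or returns a solution of cost at most $\rho T$, and it does not fail if $T\ge OPT$. The following lemma adapts Megiddo's parametric search [15].

**Lemma 1** *A $\rho$-test that asks at most $Q$ questions and takes time $\tau$ yields a $\rho$-approximation algorithm with $O((Q+n)^2)$ oracle calls and running time $O((Q+n)(\tau+n))$.*

**Proof.** Each connected component of the graph of zero-cost pairs has cost zero. If there are at most $k$ components, we return them. Otherwise $OPT>0$, and we simulate the test at the unknown value $T=OPT$, within its bounds on time and questions.

To answer a question, let $a=c(S)/\alpha$. If $a=0$, answer yes. Otherwise run the test with $T=a$. If that run fails, then $a<OPT$, and we correctly answer yes. If it succeeds, store its solution and answer no.

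A wrong answer means that $a\le OPT$, so a stored solution costs at most $\rho\cdot OPT$. If no answer is wrong, the simulation itself produces such a solution. We return the cheapest solution found. ∎

The lemma extends to randomized tests that fail with probability at most $1/2$ when $T\ge OPT$. We first amplify the test by $O(\log Q)$ repetitions. A union bound over all runs then gives success probability at least $1/2$.

From now on we scale the costs so that $T=1$, and we assume that $OPT\le1$. To cover the case where this assumption is false, every procedure is stopped at its time bound and its output is checked with the oracle.

Call a set *cheap* if its cost is at most 1. Fix a partition of $E$ into at most $k$ nonempty cheap sets, called *classes*. A family of sets is *connected* if its intersection graph is connected. Properties 2 and 3 give
$$c(S)\le\sum_{A\in\mathcal A}c(A)\quad\text{whenever $\mathcal A$ is a connected family that covers $S$.}\tag{1}$$

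The next lemma supplies a coarser partition, which is used only in the analysis.

**Lemma 2** *There is a partition of $E$ into sets called groups, each a union of classes, such that:*

*(a) every cheap set meets at most $p$ groups;*

*(b) the total cost of the groups is at most $k+k/p$;*

*(c) for every cheap set $R$, the union of the groups meeting $R$ costs at most $\rho_p$.*

**Proof.** Start with the classes as groups. While some cheap set meets at least $p+1$ groups, merge $p+1$ of the groups that it meets. At termination (a) holds.

Each merge decreases the number of groups by $p$. By (1), it increases their total cost by at most 1. If there are $j$ merges, then $jp\le k-1$ and the total cost is at most $k+j$. This proves (b), and also (c) when only one group remains. If at least two groups remain, then $jp\le k-2$. By (1), the union in (c) then costs at most
$$k+j+1\le k+\lfloor (k-2)/p\rfloor+1=\rho_p.\qquad∎$$

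We write $R+v$ for $R\cup\{v\}$.

**Algorithm 3**

1. Mark every cheap set of size $p+1$ as *rejected*. Process the cheap sets $R$ of size at most $p$ in decreasing order of size, setting
$$F(R)=R\cup\{v\notin R:\ R+v\text{ is cheap and rejected}\}.$$
Mark $R$ as *accepted* if $c(F(R))\le\rho_p$, and as rejected otherwise. The sets $F(R)$ with $R$ accepted are the *containers*.

2. Perform the following search, starting from $R_1=\dots=R_k=\emptyset$. If $F(R_1),\dots,F(R_k)$ cover $E$, return them. Otherwise choose an uncovered element $v$. For each $i$ such that $R_i+v$ is cheap, continue recursively with $R_i$ replaced by $R_i+v$.

**Lemma 4** *The empty set and all singletons are accepted. Every cheap set is contained in a container.*

**Proof.** Call a set *rainbow* if its elements lie in distinct groups. We show by downward induction on size that every cheap rainbow set $R$ is accepted. By Lemma 2(a), $|R|\le p$.

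If $v\in F(R)\setminus R$, then $R+v$ is cheap and rejected, so by induction it is not rainbow. Hence $v$ lies in a group that meets $R$. Lemma 2(c) now gives $c(F(R))\le\rho_p$, and $R$ is accepted. This proves the first assertion.

Let $X$ be cheap, and let $R$ be an inclusion-maximal accepted subset of $X$. For each $v\in X\setminus R$, the set $R+v$ is cheap, has size at most $p+1$, and is not accepted. It is therefore rejected, and so $X\subseteq F(R)$. ∎

**Theorem 5** *For every $p\ge1$, the $k$ min-max problem has a deterministic $\rho_p$-approximation algorithm that makes $n^{O(p)}$ oracle calls and takes time $k^{O(pk)}n^{O(p)}$. In particular, for fixed $k$ it has a polynomial-time $(k+1)$-approximation algorithm.*

**Proof.** Step 1 takes $n^{O(p)}$ time and calls. Step 2 needs no further calls.

Throughout the search all the sets $R_i$ are accepted. This holds initially by Lemma 4. It is preserved because, if $v\notin F(R_i)$ and $R_i+v$ is cheap, then $R_i+v$ is not rejected. Consequently every returned set costs at most $\rho_p$. Also $|R_i|\le p$, so the search tree has depth at most $pk$, and each node has at most $k$ children.

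Number the classes, and follow the branch that always adds $v$ to the set $R_i$ with the index of the class of $v$. On this branch each $R_i$ stays inside a class, so the required step is always available. Since the depth is bounded, the branch ends with a cover.

Thus Algorithm 3 is a $\rho_p$-test, and Lemma 1 applies. For the last assertion take $p=k-1$. ∎

## 3 Unbounded values of $k$

The search in Algorithm 3 takes time exponential in $k$. In this section we replace it in two different ways. Fix a constant $p\ge4$, and set
$$L=4p^2,\qquad \ell=pL.$$
We assume that $k\ge8p^4$. Smaller values will be handled by Theorem 5.

### 3.1 Common tools

As in the threshold method of [6], let $\Gamma$ be the graph on $E$ whose edges are the cheap pairs. Each connected component of $\Gamma$ is a union of classes. By (1), a component made of $j$ classes costs at most $2j-1$. Returning the components therefore already gives the ratio $2k-1$.

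We make every component of cost at most $k$ into a cluster. A component of larger cost contains more than $k/2$ classes. So there is at most one such component, and if it exists, there are fewer than $k/2$ others. We restrict $E$ to that component. **It now suffices to cover $E$ by at most $k/2$ sets, assuming that $\Gamma$ is connected.** Apply Lemma 2 to this restricted instance, and let $h(S)$ be the number of groups that meet $S$.

Compute a maximal independent set $I$ of $\Gamma$. Classes are cliques, so $|I|\le k$. Joining the elements of $I$ that are at distance at most 3 gives a connected graph. By traversing a spanning tree of that graph, we obtain a walk $W$ in $\Gamma$ with at most $6k$ edges. Every element lies on $W$ or is adjacent to it.

A *star* is a set $P$ together with a center $a\in E$ such that $\{a,v\}$ is cheap for all $v\in P$.

**Lemma 6** *Given stars $P_1,\dots,P_r$, each of cost at most $(1+2/p)k$, we can cover their union in polynomial time by at most*
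$$1+6p+\frac{2p}{k}\sum_{j=1}^r\bigl(h(P_j)+1\bigr)$$
*sets, each of cost at most $(1+2/p)k$.*

**Proof.** Give each star a position on $W$ that is equal or adjacent to its center, and sort the stars by position. Divide this list greedily into runs. A run is closed when adding the next star would raise the cost of its union above $(1+2/p)k$. Return the unions of the runs.

Consider a closed run together with the next star. Let $J$ be their index set, and suppose that their positions span $\lambda$ edges of $W$. Their union is covered by a connected family consisting of:

- this part of $W$;
- one cheap pair from each center to its position;
- one cheap pair from each center to each group meeting its star;
- these groups.

By (1) and Lemma 2(b), the union costs at most $k+k/p+\lambda+\sum_{j\in J}(h(P_j)+1)$. Hence
$$\lambda+\sum_{j\in J}(h(P_j)+1)>k/p.$$
Sum this inequality over the closed runs. Each step of $W$ is counted at most once and each star at most twice. Adding one for the last run gives the claim. ∎

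We next describe the relaxation. Let $\mathcal D$ be a family of subsets of $E$ that contains $\emptyset$ and is closed under taking subsets. Let $M(\mathcal D)$ be the convex set of vectors $y=(y_R)_{|R|\le2\ell}$ with entries in $[0,1]$ such that
$$y_\emptyset=1,\qquad y_R=0\ \text{ for }R\notin\mathcal D,\qquad (y_{R\cup R'})_{|R|,|R'|\le\ell}\succeq0 .$$
We write $y_v$ for $y_{\{v\}}$ and $y_{uv}$ for $y_{\{u,v\}}$. Each $X\in\mathcal D$ gives a point $y^X\in M(\mathcal D)$, where $y^X_R=1$ if $R\subseteq X$ and $y^X_R=0$ otherwise. We denote the family of cheap sets by $\mathcal C$.

The following fact is known [7, 11]. We include its short proof.

**Lemma 7** *Let $y\in M(\mathcal D)$, and suppose that every member of $\mathcal D$ contained in $Z$ has size at most $\ell$. Then there is a random set $A\subseteq Z$, always in $\mathcal D$, such that $\Pr[R\subseteq A]=y_R$ for all $R\subseteq Z$ with $|R|\le2\ell$.*

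**Proof.** Let $\mathcal D_Z$ consist of the members of $\mathcal D$ contained in $Z$. Let $H$ be the matrix indexed by $\mathcal D_Z$ with $H_{R,A}=1$ if $R\subseteq A$, and $H_{R,A}=0$ otherwise. When the sets are ordered by size, $H$ is triangular with unit diagonal. So there are numbers $\pi_A$, for $A\in\mathcal D_Z$, with $y_R=\sum_{A\supseteq R}\pi_A$ for all $R\in\mathcal D_Z$. This identity also holds for subsets $R\notin\mathcal D$ of $Z$, where both sides vanish.

The principal submatrix $(y_{R\cup R'})_{R,R'\in\mathcal D_Z}$ therefore equals $H\operatorname{diag}(\pi)H^{\mathsf T}$. It is positive semidefinite and $H$ is invertible, so $\pi\ge0$. Finally, $\sum_A\pi_A=y_\emptyset=1$. ∎

We find points of $M(\mathcal D)$ by the ellipsoid method, in the "round or cut" manner of Carr et al. [3].

**Lemma 8** *Suppose that the members of $\mathcal D$ of size at most $2\ell$ are known. Fix a constant $0<\eta<1$ and a possibly unknown point $y^*\in M(\mathcal D)$. Suppose that a polynomial-time routine, given a rational $y\in M(\mathcal D)$, either approves $y$ or returns a linear inequality that is violated by $y$ and satisfied by all vectors $y'\ge(1-\eta)y^*$. Then an approved point of $M(\mathcal D)$ can be found in polynomial time.*

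**Proof.** Regard $M(\mathcal D)$ as a subset of $[0,1]^d$, with one coordinate for each nonempty member of $\mathcal D$ of size at most $2\ell$. Here $d=n^{O(\ell)}$. The points $y^X$ with $X\in\mathcal D$ and $|X|\le2\ell$ span a simplex of volume $1/d!$, again by triangularity. Hence the subset $(1-\eta)y^*+\eta M(\mathcal D)$ of $M(\mathcal D)$ has volume at least $\eta^d/d!$.

Exact separation for $M(\mathcal D)$ takes polynomial time, by Gaussian elimination. Together with the routine, it separates every point that is not approved from this subset. The ellipsoid method [5] therefore reaches an approved point after polynomially many iterations. ∎

### 3.2 A polynomial-time $(3/2+\varepsilon)k$-approximation

First compute $y\in M(\mathcal C)$ with $y_v\ge1/(2k)$ for all $v$. Lemma 8 provides such a point: take $\eta=1/2$, and let $y^*$ be the average of $y^X$ over the classes $X$. Define the *ball*
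$$B(v)=\{u:\ y_{uv}\ge y_v/(2L)\}.$$
It contains $v$, and it is a star with center $v$.

A sequence $v_1,\dots,v_r$ is *scattered* if $v_j\notin B(v_i)$ whenever $i<j$. Subsequences of a scattered sequence are scattered. A group is *heavy* if it contains a scattered sequence of length $L$, and *light* otherwise.

**Lemma 9** *Every ball meets at most $2\ell$ groups and costs at most $(1+2/p)k$. There are at most $k/p$ heavy groups.*

**Proof.** Let $Z$ contain one element of $B(v)$ from each group meeting $B(v)$. Cheap subsets of $Z+v$ have size at most $p+1$, so Lemma 7 applies to $Z+v$ and gives
$$|Z|\frac{y_v}{2L}\le\sum_{u\in Z}y_{uv}=\mathbb E\bigl[\mathbf 1_{v\in A}\,|A\cap Z|\bigr]\le p\,y_v .$$
Thus $|Z|\le2\ell=8p^3\le k/p$. By (1), $c(B(v))\le k+k/p+|Z|\le(1+2/p)k$.

Now choose a scattered sequence of length $L$ in each heavy group. Cheap subsets of the union of these sequences have size at most $pL=\ell$, so Lemma 7 applies to this union. By Bonferroni's inequality, $A$ meets a chosen sequence $v_1,\dots,v_L$ with probability at least
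$$\sum_{i}\Bigl(y_{v_i}-\sum_{j>i}y_{v_iv_j}\Bigr)\ge\frac12\sum_i y_{v_i}\ge\frac{L}{4k}=\frac{p^2}{k}.$$
Since $A$ always meets at most $p$ groups, there are at most $k/p$ heavy groups. ∎

Call a set $R$ *extendable* if $R\cup Y$ is cheap for some scattered sequence $Y$ of length $\ell$. This can be tested in polynomial time. Such a sequence $Y$ meets at most $p$ groups, so it has at least $L$ terms in one of them. Therefore
$$\text{every extendable set lies in a cheap set that meets a heavy group.}\tag{2}$$
Let $\mathcal D$ consist of the empty set and the extendable sets.

**Algorithm 10** For each $w=0,1,\dots,k$, perform the following steps. Return a resulting cover that has at most $k/2$ sets, each of cost at most $(3/2+5/p)k$.

1. Run the method of Lemma 8 on $M(\mathcal D)$, with $\eta=1/p$ and the following routine. Given $z$, let
$$S=\{v:\ wz_v\ge1-2/p\}.$$
Greedily build a scattered sequence $N$ in $E\setminus S$ until its balls cover $E\setminus S$. If $|N|\le p\ell k$, approve $z$. Otherwise return the inequality
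$$\sum_{v\in N}wz_v\ge(1-2/p)|N|.\tag{3}$$
If no point is approved within the time bound, skip this value of $w$.

2. For the approved point, cover the balls $B(v)$, $v\in N$, using Lemma 6.

3. Cut $W$ into at most $12p$ segments, each with at most $k/p$ edges. For the $j$th segment, add to the cover the set $S_j$ of elements of $S$ that lie on the segment or are adjacent to it.

**Theorem 11** *For every constant $\varepsilon>0$, the $k$ min-max problem has a deterministic $(3/2+\varepsilon)k$-approximation algorithm whose running time is polynomial in $n$ and $k$.*

**Proof.** Take $p=\max\{4,\lceil5/\varepsilon\rceil\}$. Call a class *long* if it contains a scattered sequence of length $\ell$. A long class is extendable and lies in a heavy group. We analyze the iteration in which $w$ is the number of long classes. Note that there are at most $k-w$ light groups.

*Step 1 succeeds.* A scattered sequence has at most $\ell k$ terms outside the long classes. So if $w=0$, every point is approved. Otherwise, let $z^*\in M(\mathcal D)$ be the average of $y^X$ over the long classes $X$. Then $wz^*_v=1$ for every element $v$ of a long class.

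If $|N|>p\ell k$, at least $(1-1/p)|N|$ terms of $N$ lie in long classes. Since $(1-1/p)^2\ge1-2/p$, every vector dominating $(1-1/p)z^*$ satisfies (3). The current point violates (3), because $N$ avoids $S$. Hence Lemma 8 applies.

*The number of sets.* The balls cover $E\setminus S$, and the sets $S_j$ cover $S$. By Lemmas 6 and 9, the cover has at most
$$12p+1+6p+2p^2\ell(2\ell+1)=O(p^8)$$
sets. This is at most $k/2$ once $k$ exceeds a constant $k_0(p)\ge 8p^4$.

*The cost.* The sets from Step 2 cost at most $(1+2/p)k$, so it remains to bound $c(S_j)$. Let $Z$ contain one element of $S_j$ from each light group meeting $S_j$. Then $|Z|\le k-w$. Choose a maximal collection of disjoint extendable pairs in $Z$, and let $Z'$ be the set of unpaired elements.

Members of $\mathcal D$ inside $Z'$ have size at most one, so Lemma 7 gives $\sum_{v\in Z'}z_v\le1$. Since $Z'\subseteq S$ and $p\ge4$,
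$$|Z'|\le\frac{w}{1-2/p}\le w+\frac{4k}{p}.$$
The number of chosen pairs plus the number of unpaired elements is therefore
$$\frac{|Z|+|Z'|}{2}\le\frac k2+\frac{2k}{p}.\tag{4}$$

Form a family from the following sets.

- (i) The edges of the $j$th segment, or its single vertex if it has no edges.
- (ii) For each $v\in Z'$, a cheap pair joining $v$ to the segment. For each chosen pair, a cheap set that contains it and meets a heavy group, as given by (2).
- (iii) At most one cheap pair for each heavy group $G$. If $G$ meets $S_j$, the pair joins $G$ to the segment. Otherwise, if $G$ meets a set from (ii), the pair joins one such set to the segment. This is possible because every set from (ii) meets $S_j$.
- (iv) All groups that meet $S_j$ or a set from (ii).

This family covers $S_j$. To see that it is connected, note first that (iii) connects its heavy groups to the segment. Each set from (ii) meets the segment or one of these heavy groups. Finally, each light group in the family meets a set from (ii).

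By (1), (4), Lemma 9 and Lemma 2(b),
$$c(S_j)\le\frac kp+\Bigl(\frac k2+\frac{2k}p\Bigr)+\frac kp+\Bigl(k+\frac kp\Bigr)=\Bigl(\frac32+\frac5p\Bigr)k .$$

For $k>k_0(p)$ the theorem now follows from Lemma 1. For $k\le k_0(p)$ we use Theorem 5, whose ratio $k+1$ is at most $3k/2$. ∎

### 3.3 Approaching the ratio $k$

We now combine the relaxation with the containers. We use random thresholds, as in the rounding of Kleinberg and Tardos [9], inside the usual greedy scheme for set cover [12]. The container bounds the cost of a rounded set, and the relaxation bounds the expected number of groups that it meets.

**Algorithm 12**

1. Compute the containers as in Algorithm 3, and set $U=E$.
2. Repeat the following $r=\lceil2k\ln(4n)\rceil$ times, stopping early if $U$ is empty.
   - (a) Find a container $K$ and a point $y\in M(\mathcal C)$ with $\sum_{v\in K\cap U}y_v\ge|U|/(2k)$.
   - (b) Draw $\theta$ uniformly from $(0,1]$. Record the set $P=\{v\in K\cap U:\ y_v\ge\theta\}$, and remove it from $U$.
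3. If $U\neq\emptyset$, fail. Otherwise apply Lemma 6 to the recorded sets.

**Theorem 13** *For every constant $\varepsilon>0$ there is a randomized algorithm that, with probability at least $1/2$, returns a solution of cost at most $\max\{k+1,(1+\varepsilon)k\}\cdot OPT$. It makes polynomially many oracle calls and takes time $n^{O(\log\log n)}$. The time is polynomial if $k\ge C_\varepsilon\log n$, for a suitable constant $C_\varepsilon$, and also if $k=O(\log n/\log\log n)$.*

**Proof.** Take $p=\max\{4,\lceil2/\varepsilon\rceil\}$. Some class $X$ contains at least $|U|/k$ elements of $U$, and by Lemma 4 it lies in a container. We can thus perform Step 2(a) by trying every container and using Lemma 8 with $y^*=y^X$ and $\eta=1/2$.

Lemma 4 gives $F(\emptyset)=\emptyset$. A nonempty container is therefore of the form $F(R)$ with $R\ne\emptyset$, and it is a star centered at any element of $R$. So every recorded set is a star of cost at most $\rho_p\le(1+2/p)k$.

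Condition on the history before an execution of Step 2(b). The expected size of $P$ is at least $|U|/(2k)$. Let $Z$ contain, from each group meeting $K\cap U$, an element of $K\cap U$ with the largest value $y_v$ in that group. By Lemma 7 and Lemma 2(a),
$$\mathbb E[h(P)]=\sum_{v\in Z}y_v=\mathbb E|A|\le p .$$

The expected final size of $U$ is at most $n(1-1/(2k))^r\le1/4$. The expected sum of $h(P)+1$ over the recorded sets is at most $(p+1)r$. By Markov's inequality, with probability at least $1/2$ the set $U$ ends empty and this sum is at most $4(p+1)r$. Lemma 6 then returns $O(p^2\log n)$ sets.

Choose $C_\varepsilon$ so that, for $k\ge C_\varepsilon\log n$, this number is at most $k/2$ and $k\ge8p^4$. In that range the randomized form of Lemma 1 gives a polynomial-time algorithm.

For $k<C_\varepsilon\log n$ we use Theorem 5. Its ratio $\rho_p$ equals $k+1$ if $k\le p$, and is at most $(1+2/p)k$ otherwise. It makes polynomially many calls, and its running time $k^{O(pk)}n^{O(p)}$ satisfies the stated bounds. ∎

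## 4 Lower bounds for the $k$ min-max problem

As in [14], we hide a random partition in the cost function. As in [18], we compare the resulting oracle with one that depends only on cardinality. Our cost function charges for each hidden class and also for connecting the classes, and the second charge raises the bound above $k$.

**Theorem 14** *Let $k\ge2$, let $p\ge8$ be even, and let $n=28pk^2$. For every randomized algorithm that makes at most $Q$ oracle calls, there is an instance on $n$ elements with $OPT=1$ on which it returns a solution of cost less than $\rho_p$ with probability at most $3k(Q+1)e^{-p/6}$.*

**Proof.** Assign the elements independently and uniformly to sets $O_1,\dots,O_k$. For $J\subseteq\{1,\dots,k\}$, let $\nu_J(S)$ be the size of the image of $S$ when each $O_j$ with $j\in J$ is contracted to its own point. For $x\ge0$ and nonempty $S$, define
$$\phi(x)=\min\Bigl\{\frac xp,\ \frac k4+\frac{x}{32p}\Bigr\},\qquad f(S)=\min_J\bigl\{|J|+\phi(\nu_J(S)-1)\bigr\},\qquad c(S)=\lceil f(S)\rceil .$$

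*The instance is valid.* The function $\phi$ is increasing and concave with $\phi(0)=0$, so it is subadditive. Properties 1 and 2 are immediate. If $S$ and $S'$ intersect, then
$$\nu_{J\cup J'}(S\cup S')-1\le(\nu_J(S)-1)+(\nu_{J'}(S')-1).$$
This gives Property 3 for $f$, and rounding up preserves it. We have $c(O_i)\le1$, by taking $J=\{i\}$. Every set with at least two elements costs at least 1. Hence $OPT=1$.

*A fixed query reveals almost nothing.* For $a>0$, minimizing separately over each index shows that
$$f_a(S):=\min_J\Bigl\{|J|+\frac{\nu_J(S)-1}{a}\Bigr\}=\frac1a\Bigl(\sum_{i=1}^k\min\{|S\cap O_i|,\,a+1\}-1\Bigr).$$
Each $f_a$ is monotone, and $f=\min\{f_p,\ k/4+f_{32p}\}$. Put
$$\beta=k+\frac{k-1}{p},\qquad g(S)=\min\{\phi(|S|-1),\ \beta\}.$$
Then $f\le g$, because we may take $J=\emptyset$ and because $f_p\le\beta$. We claim that for every fixed nonempty $S$,
$$\Pr[f(S)\ne g(S)]\le3ke^{-p/6}.\tag{5}$$

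Let $m=|S|$. Fix subsets $S_1,S_2,S_3$ of $S$ of sizes $\min\{m,pk/2\}$, $\min\{m,4pk\}$ and $\min\{m,28pk\}$. For each $i$, consider the three conditions
$$|S_1\cap O_i|\le p,\qquad |S_2\cap O_i|\ge p+1\ \text{ if }m\ge4pk,\qquad |S_3\cap O_i|\le32p .$$
By Chernoff's bounds they fail with probabilities at most $e^{-p/6}$, $e^{-9p/8}$ and $e^{-4p/21}$, respectively. Suppose that all $3k$ conditions hold.

We first check that $f_p(S)\ge g(S)$.

- If $m\le pk/2$, then $f_p(S)=(m-1)/p\ge g(S)$.
- If $pk/2<m<4pk$, then $f_p(S)\ge f_p(S_1)=k/2-1/p\ge3k/8\ge\phi(m-1)$.
- If $m\ge4pk$, then $f_p(S)=\beta$.

We next check that $k/4+f_{32p}(S)\ge g(S)$.

- If $m\le28pk$, then the left side equals $k/4+(m-1)/(32p)\ge\phi(m-1)$.
- If $m>28pk$, then it is at least $k/4+f_{32p}(S_3)=9k/8-1/(32p)\ge\beta$, where we used $p\ge8$.

This proves (5). The last inequality also shows that $g(S)=\beta$ whenever $|S|\ge28pk$.

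*The algorithm fails.* Fix its random bits, and run it with the oracle $\lceil g\rceil$. This oracle also satisfies Properties 1–3, and it does not depend on the hidden partition. The run makes at most $Q$ queries and returns a partition whose largest cluster $X$ has at least $n/k=28pk$ elements.

By (5), with probability at least $1-3k(Q+1)e^{-p/6}$, the functions $f$ and $g$ agree on these queries and on $X$. In that event the run with oracle $c$ is identical, and $c(X)=\lceil\beta\rceil=\rho_p$. Averaging over the random bits and then fixing a suitable hidden partition completes the proof. ∎

**Corollary 15** *Consider algorithms that meet their guarantee with probability at least $1/2$.*

*(a) For fixed $k\ge2$, a ratio smaller than $k+1$ requires $2^{\Omega(n)}$ oracle calls for infinitely many $n$. Hence the ratio $k+1$ in Theorem 5 is optimal.*

*(b) For unbounded $k$, every algorithm that makes polynomially many calls has ratio $k+\Omega(k/\log k)$.*

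**Proof.** For (a), let $p\ge k$ grow. Then $\rho_p=k+1$ and $p=n/(28k^2)$.

For (b), suppose that the algorithm makes at most $n^d$ calls. Take an even $p=\Theta(d\log k)$ with a sufficiently large implied constant. Then $3k\bigl((28pk^2)^d+1\bigr)e^{-p/6}<1/2$, so the ratio is at least $\rho_p\ge k+(k-1)/p$. ∎

## 5 Concluding remarks

The approximability of the $k$ min-max problem is now determined for every fixed $k$. For unbounded $k$, the leading constant is determined when the resource is the number of oracle calls, a measure of interest since the problem was first posed [13, 14].

Two questions remain. First, we do not know whether the ratio of Theorem 13 is attainable in polynomial time for all $k$. Our algorithm exceeds polynomial time only when $k$ lies between the orders $\log n/\log\log n$ and $\log n$, and in that range the polynomial-time guarantee proved here is $(3/2+\varepsilon)k$. Second, with polynomially many calls, the optimal additive term above $k$ lies between $\Omega(k/\log k)$ and $\varepsilon k$, and its order of growth is open.

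## References

[1] J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28 (2015).

[2] D. Bryant and P. F. Tupper. Hyperconvexity and tight-span theory for diversities. *Adv. Math.* 231 (2012).

[3] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 2000.

[4] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38 (1985).

[5] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM* 33 (1986).

[7] A. R. Karlin, C. Mathieu and C. T. Nguyen. Integrality gaps of linear and semi-definite programming relaxations for knapsack. *Proc. IPCO*, 2011. arXiv:1007.1283.

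[8] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41 (1982).

[9] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49 (2002).

[10] J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. *Proc. IPCO*, 2001.

[11] M. Laurent. A comparison of the Sherali–Adams, Lovász–Schrijver and Lasserre relaxations for 0-1 programming. *Math. Oper. Res.* 28 (2003).

[12] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13 (1975).

[13] A. Levin. Approximating min-max $k$-clustering. *Dagstuhl Seminar Proceedings* 07261, 2007.

[14] A. Levin. A generalized minimum cost $k$-clustering. *ACM Trans. Algorithms* 5 (2009).

[15] N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.* 4 (1979).

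[16] K. Nagano and A. Kishimoto. Subadditive load balancing. arXiv:1908.09135, 2019.

[17] D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.* 201 (2015).

[18] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40 (2011).

[19] O. Zamir. Algorithmic applications of hypergraph and partition containers. arXiv:2211.11737, 2022.
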